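\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\allowdisplaybreaks
\def\tr{\operatorname{tr}}
\def\KL{\operatorname{KL}}
\def\Nc{\mathcal N}
\def\Ac{\mathcal A}
\def\Gc{\mathcal G}
\def\Pt{\widetilde\Psi}
\def\Ph{\widehat\Psi}
\def\ep{\varepsilon}

\begin{document}
\title{Minimax Volume of Empirical Bayes Confidence Regions in a Multivariate Fay-Herriot Model of Arbitrary Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multivariate Fay-Herriot model, confidence regions for a small area mean have been justified when the dimension $k$ is fixed, the number $m$ of areas is large and the covariance matrix $\Psi$ of the random effects is nonsingular.
In this paper, we remove all three restrictions and ask how small a valid region of any shape can be.
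We determine the $k$-th root of the minimax volume, up to constant factors, for every $k$, $m$ and spectrum of $\Psi$.
It equals that of the Bayes region after an explicit ridge $\tau$ is added to $\Psi$.
One closed-form ellipsoid attains this order at every $\Psi$ and has guaranteed coverage in finite samples.
For equal sampling covariances and $k$ proportional to $m$, we also find the exact minimax constant, singular $\Psi$ included, and show that the same ellipsoid attains it.
\end{abstract}

\section{Introduction}

The purpose of a small area model is to say more about an area than its own sample can.
In the model of Fay and Herriot (1979), this is done by shrinking the direct estimate toward a regression fitted to all areas.
Morris (1983) asked that a confidence set built in this way should keep its level, under the joint law of the random effects and the data, for every value of the unknown parameters.
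For one response, second-order accurate intervals were given by Diao, Smith, Datta, Maiti and Opsomer (2014) and Yoshimori and Lahiri (2014); see Sen, Hirose and Lahiri (2025) for recent work.
Intervals with finite-sample guarantees were given by Burris and Hoff (2020) and Syring, Miguez and Niemi (2022).

\medskip
For $k$ responses with a fully unknown covariance matrix $\Psi$, Ito and Kubokawa (2018) identified two difficulties: the shape of the region, and the need for a positive-definite estimator of $\Psi$.
They chose a Mahalanobis ellipsoid around the empirical best linear unbiased predictor (EBLUP), lifted the eigenvalues of a moment estimator, and obtained coverage $1-\alpha+o(m^{-1})$.
Saegusa, Sugasawa and Lahiri (2020) studied bootstrap intervals in the multivariate model.
These are expansions at fixed $k$ and fixed nonsingular $\Psi$.
With many related responses, however, $\Psi$ tends to be nearly singular, and this is where multivariate modeling has the most to offer.
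Point estimation of large covariance matrices is well developed (Ledoit and P\'ech\'e, 2011; Lam, 2016), and has recently been extended to variance components by Xie and Johnstone (2026).
We know of no corresponding theory for the volume of regions for the random effects.

\medskip
In this paper, we give such a theory.
Let $\psi_1,\ldots,\psi_k$ be the eigenvalues of $\Psi$, let the sampling variances be of order one, and let $h$ be the leverage of the target area.
We prove that the smallest attainable value of $(\text{volume})^{1/k}$ is of the order
$$
\prod_{j=1}^k\Big(\frac{\psi_j+\tau}{1+\psi_j+\tau}\Big)^{1/(2k)},\qquad
\tau=h+\frac1{\sqrt{km}}+\frac1k\sum_{j=1}^k\min\Big\{\psi_j,\ \frac km\Big(1+\frac1{\psi_j}\Big)\Big\},
$$
with constants free of $k$, $m$ and $\Psi$.
This answers both questions above.
No shape improves on the order of an ellipsoid, and $\tau$ is the right amount by which to lift the eigenvalues.
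The lift can be $k$ times smaller than the operator-norm error of the moment estimator.
When $k/m$ converges and the sampling covariances are equal, we obtain the exact constant as well.

\medskip
Several ingredients have predecessors.
The term $(km)^{-1/2}$ comes from a testing argument like that of Li (1989), and calibration on held-out data follows Robins and van der Vaart (2006).
Sums resembling the last term of $\tau$ occur in the risk of principal components (Rei{\ss} and Wahl, 2020), for which Wahl (2022) derived lower bounds from orthogonal invariance.
A lower bound on risk does not bound volume, because a region may be a thin set of large diameter.
Indeed, when $\Psi$ is singular the random effect lies in a subspace of volume zero.
The main work here is to exclude such regions.
For the order we do so by a change of measure based on a single reflection, and for the constant by a Gaussian approximation to a posterior predictive law in a regime where $\Psi$ need not be consistently estimable.

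\medskip
Section \ref{sec:model} describes the model and states the minimax order.
Section \ref{sec:cr} calibrates an ellipsoid for an arbitrary estimator of $\Psi$, and Section \ref{sec:psi} supplies estimators which make it optimal.
The exact constant is given in Section \ref{sec:const}.
All proofs are in the Appendix.

\section{Multivariate Fay-Herriot Model and Minimax Volume}
\label{sec:model}

We observe $k$-variate direct estimates
\begin{equation}
y_i=\theta_i+\ep_i,\qquad \theta_i=Bx_i+v_i,\qquad i=1,\ldots,m,
\label{eqn:model}
\end{equation}
where $v_i\sim\Nc_k(0,\Psi)$ and $\ep_i\sim\Nc_k(0,D_i)$ are all independent.
The covariates $x_i\in\mathbb R^p$ and the matrices $D_i$ are known.
The $k\times p$ matrix $B$ and the nonnegative-definite matrix $\Psi$ are unknown.
Thus every response has its own regression on common covariates, as in the crop example of Ito and Kubokawa (2018).
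The target is $\theta_a$ for a given area $a$.
After a change of scale, we assume the following conditions.

\medskip
(H1) $dI\le D_i\le I$ for all $i$, where $0<d\le1$.

\smallskip
(H2) The covariates include an intercept, $p\le m/6$, and $\sum_{i\ne a}x_ix_i^\top$ is nonsingular.

\medskip\noindent
Put $\gamma=k/m$ and $h=x_a^\top(\sum_{i\ne a}x_ix_i^\top)^{-1}x_a$.
Because of the intercept, $h\ge1/m$.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\phi_A$ for the density of $\Nc(0,A)$.
Functions act on symmetric matrices through their eigenvalues.
Let $g(x)=x/(1+x)$, so that $g(\Psi)$ is the posterior covariance of $\theta_a$ when $D_a=I$ and the parameters are known.

\medskip
A region is a jointly measurable random set $C\subset\mathbb R^k$ depending on the data, and possibly on independent randomization.
Its \emph{size} is $r(C)=\{\operatorname{vol}(C)\}^{1/k}$.
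Fix $0<\alpha<1/2$.
We call $C$ \emph{honest} if
$$
P_{B,\Psi}(\theta_a\in C)\ge1-\alpha\quad\text{for all $B$ and all $\Psi\ge0$}.
$$
The \emph{minimax size} $V(\Psi)$ is the infimum of the numbers $r_0$ for which some honest $C$ satisfies
\begin{equation}
P_{B,O\Psi O^\top}\{r(C)\le r_0\}\ge1-\alpha\quad\text{for all $B$ and all orthogonal $O$}.
\label{eqn:V}
\end{equation}
The competing regions may therefore be tailored to the true eigenvalues of $\Psi$.
Define $w(\psi)=\min\{\psi,\gamma(1+1/\psi)\}$, with $w(0)=0$, and
\begin{equation}
\tau=h+\frac1{\sqrt{km}}+\frac1k\sum_{j=1}^kw(\psi_j),\qquad
R(\Psi)=\{\det g(\Psi+\tau I)\}^{1/(2k)}.
\label{eqn:tau}
\end{equation}

\begin{thm}\label{thm:order}
Under {\rm(H1)} and {\rm(H2)}, there is a constant $K$ depending only on $\alpha$ and $d$ such that, for all $k$, $m$ and $\Psi\ge0$,
$$
K^{-1}R(\Psi)\le V(\Psi)\le KR(\Psi).
$$
\end{thm}

The first term of $\tau$ is the cost of estimating $B$.
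The second is the cost of honesty, since the data cannot separate $\Psi$ from $\Psi+(km)^{-1/2}I$.
The third is the cost of unknown eigenvectors, through which variance leaks from the large eigenvalues into the directions of the small ones.

\medskip
For illustration, let $h\asymp1/m$ and $k\le m$.
The direct region has size of order one, whereas $V(0)\asymp(km)^{-1/4}$.
Next, let a quarter of the eigenvalues equal $\psi$ and the rest vanish.
If $\psi=1$, then
$$
V(\Psi)\asymp\{(km)^{-1/2}+k/m\}^{3/8}.
$$
In this case additional responses help until $k\asymp m^{1/3}$, and hurt afterwards.
If $k\ge m^{1/3}$ and $\sqrt\gamma\le\psi\le1$, then $V(\Psi)\asymp\gamma^{3/8}\psi^{-1/4}$.
Hence more variable random effects can permit a smaller region, because their span is easier to locate.

\section{Confidence Region with Guaranteed Coverage Probability}
\label{sec:cr}

For a group of areas, let $(\pi_{il})$ be the residual projection matrix of the regression on $x_i$ within the group, and let $n$ be its rank.
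The unbiased estimator of the type of Prasad and Rao (1990) is
\begin{equation}
\Pt=S-\frac1n\sum_i\pi_{ii}D_i,\qquad S=\frac1n\sum_{i,l}\pi_{il}\,y_iy_l^\top.
\label{eqn:PR}
\end{equation}

\begin{lem}\label{lem:PR}
Assume {\rm(H1)}. Let $M\ge0$ be nonrandom, $s=\tr(M\Psi)$, $c>0$ and $\nu=2\sqrt{c/n}$.

{\rm(1)} $\tr(M\Pt)$ has mean $s$ and variance at most $2(s+\|M\|_F)^2/n$.
It is at least $s-\nu(s+\|M\|_F)$ with probability at least $1-e^{-c}$.

{\rm(2)} $\|M^{1/2}SM^{1/2}\|\ge(1-\nu)\|M^{1/2}\Psi M^{1/2}\|$ with probability at least $1-e^{-c}$.

{\rm(3)} If $\Sigma_*\ge\Psi+I$ and $q=\tr\{\Sigma_*^{-1}(\Psi+I)\}/n$, then
$E\|\Sigma_*^{-1/2}(\Pt-\Psi)\Sigma_*^{-1/2}\|\le K(\sqrt q+q)$ for a numerical constant $K$.
\end{lem}

Divide the areas other than $a$ into three groups, and denote the quantities in (\ref{eqn:PR}) by $n_l,S_l,\Pt_l$ for $l=1,2,3$.
Let $\Ph$ be any positive-definite estimator computed from the residuals of groups 1 and 2.
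Let $\widehat B$ be the ordinary least squares estimator from all areas other than $a$.
The corresponding EBLUP-type predictor is
$$
\widehat\theta_a=y_a-D_a(\Ph+D_a)^{-1}(y_a-\widehat Bx_a).
$$
Put $G=(\Ph^{-1}+D_a^{-1})^{-1}$ and $M=\Ph^{-1}G\Ph^{-1}=\Ph^{-1}-(\Ph+D_a)^{-1}$.
With $c=\log(12/\alpha)$ and $\nu=2\sqrt{c/n_3}$, define
\begin{align*}
\hat s&=\frac{\{\tr(M\Pt_3)+\nu\|M\|_F\}_+}{1-\nu},\qquad
\hat\lambda=\min\Big\{\hat s,\ \frac{\|M^{1/2}S_3M^{1/2}\|}{1-\nu}\Big\},\\
\rho&=\sqrt{\tr(GD_a^{-1})+(1+h)\hat s}+\sqrt{2c\{1+(1+h)\hat\lambda\}}+\sqrt{h\|M\|}\,(\sqrt k+\sqrt{2c}).
\end{align*}
The calibrated region is
\begin{equation}
CR(\Ph)=\{\theta:(\theta-\widehat\theta_a)^\top G^{-1}(\theta-\widehat\theta_a)\le\rho^2\}.
\label{eqn:CR}
\end{equation}
If there are too few areas to form the groups with all $n_l\ge1$ and $\nu<1$, we set $CR(\Ph)=\mathbb R^k$.

\begin{prp}\label{prp:cover}
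Under {\rm(H1)} and {\rm(H2)}, $P_{B,\Psi}\{\theta_a\in CR(\Ph)\}\ge1-\alpha/3$ for all $k$, $m$, $B$ and $\Psi\ge0$.
\end{prp}

The unit ball has volume at most $(2\pi e/k)^{k/2}$, and $G\le g(\Ph)$. Hence
\begin{equation}
r(CR(\Ph))\le\sqrt{2\pi e\rho^2/k}\ \{\det g(\Ph)\}^{1/(2k)}.
\label{eqn:size}
\end{equation}

\section{Derivation of Positive-definite Estimators of $\Psi$ with Optimal Volume}
\label{sec:psi}

The noise in the small eigenvalues of $\Pt_1$ is of the order $t=\sqrt\gamma+\gamma$.
Lifting all eigenvalues by $t$ is wasteful, because $\tau$ may be as small as $t/k$.
What (\ref{eqn:CR}) requires is only that the \emph{average} variance in the weak directions be covered.
We therefore estimate this average from a second group.

Take three groups whose sizes differ by at most one.
Let $u_j$ be orthonormal eigenvectors of $\Pt_1$, and let $\ell_j$ be the positive parts of its eigenvalues.
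Define $T=\sum_j(\ell_j+t)^{-1}u_ju_j^\top$ and
\begin{equation}
\begin{split}
\hat\tau&=h+\frac1{\sqrt{km}}+\frac{t^2}k\{\tr(T^2\Pt_2)\}_+,\\
\Ph_{(1)}&=\sum_{j=1}^k\big[\hat\tau+\min\{\ell_j,\ \hat\tau\ell_j^2/t^2\}\big]u_ju_j^\top.
\end{split}
\label{eqn:est1}
\end{equation}
This estimator gives the optimal order.

For the exact constant we use a second division of the areas, in which groups 2 and 3 have $p+\lceil\sqrt m\rceil$ areas each and group 1 has the rest.
With $u_j$ and $\Pt_2$ recomputed for this division, let
\begin{equation}
\Ph_{(2)}=\sum_{j=1}^k\big\{(u_j^\top\Pt_2u_j)_++m^{-1/8}+h^{1/2}\big\}u_ju_j^\top.
\label{eqn:est2}
\end{equation}
This is the split-sample eigenvalue correction of Abadir, Distaso and \v Zike\v s (2014) and Lam (2016), with the sampling variance removed and a floor added.

\medskip
Let $CR_0=\{\theta:(\theta-y_a)^\top D_a^{-1}(\theta-y_a)\le\chi^2_{k,1-\alpha/3}\}$ be the direct region of level $1-\alpha/3$.
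Our proposal $CR^*$ is whichever of $CR_0$, $CR(\Ph_{(1)})$ and $CR(\Ph_{(2)})$ has the least volume.

\begin{thm}\label{thm:upper}
Under {\rm(H1)} and {\rm(H2)}, $CR^*$ is honest.
For each $\zeta>0$ there is a constant $K$, depending only on $\alpha$ and $\zeta$, such that
$$
P_{B,\Psi}\{r(CR^*)\le KR(\Psi)\}\ge1-\zeta\quad\text{for all $k$, $m$, $B$ and $\Psi\ge0$}.
$$
\end{thm}

This contains the upper bound of Theorem \ref{thm:order}, and shows that it is attained with no knowledge of the spectrum or the rank.
The calibration is conservative.
For fixed $k$ and nonsingular $\Psi$ it loses a constant factor against the second-order correct region of Ito and Kubokawa (2018).
The next section gives a high-dimensional regime in which nothing is lost against any region.

\section{Exact Minimax Constant in High Dimension}
\label{sec:const}

We now consider sequences of models satisfying the following condition.
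A common sampling covariance matrix is reduced to $I$ by a linear transformation.

\medskip
(H3) $D_i=I$, $m\to\infty$, $k/m\to\gamma_0\in(0,\infty)$, $p/m\to0$ and $h\to0$.
Moreover $\|\Psi\|\le\kappa$ for a fixed $\kappa$, and the empirical distribution of $\psi_1,\ldots,\psi_k$ converges to a law $H$ with $\bar\psi=\int\psi\,dH>0$.

\medskip\noindent
The law $H$ may have an atom at zero.
Let $S$ be the sample second-moment matrix of $n$ independent $\Nc_k(0,I+\Psi)$ vectors, with $k/n\to\gamma_0$.
By Ledoit and P\'ech\'e (2011, Theorems 1.1 and 1.4 of the arXiv version), there are a law $F$ and a function $\xi$, determined by $H$ and $\gamma_0$, such that
\begin{equation}
\frac1k\tr f(S)\to\int f\,dF,\qquad \frac1k\tr\{f(S)\Psi\}\to\int f\xi\,dF
\label{eqn:LP}
\end{equation}
in probability for every bounded continuous $f$.
Here $F$ is the Mar\v cenko-Pastur limit, and the second limit has a density $\xi$ with values in $[0,\kappa]$ because $0\le\Psi\le\kappa I$.
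For $\gamma_0\ne1$ their formula reads
$$
\xi(\lambda)=\frac{\lambda}{|1-\gamma_0-\gamma_0\lambda\,m_F(\lambda)|^2}-1\qquad(\lambda>0),
$$
where $m_F(\lambda)=\lim_{\eta\downarrow0}\int(x-\lambda-i\eta)^{-1}dF(x)$.
If $\gamma_0>1$, the value $\xi(0)$ is fixed by $\int\xi\,dF=\bar\psi$.
Define
\begin{equation}
V_*=\sqrt{2\pi e}\,\exp\Big\{\frac12\int\log g(\xi)\,dF\Big\}.
\label{eqn:Vstar}
\end{equation}

\begin{thm}\label{thm:const}
Assume {\rm(H2)} and {\rm(H3)}.

{\rm(1)} If $r_0>V_*$, then $P_{B,O\Psi O^\top}\{r(CR^*)\le r_0\}\to1$ uniformly in $B$ and orthogonal $O$.

{\rm(2)} If $r_0<V_*$, then every sequence of regions $C$ satisfies
$$
\int P_{0,O\Psi O^\top}\{\theta_a\in C,\ r(C)\le r_0\}\,dO\to0,
$$
where $dO$ is the Haar probability measure.

Consequently $V(\Psi)\to V_*$ for every $\alpha\in(0,1/2)$, and $0<V_*<\sqrt{2\pi e}$.
\end{thm}

Part (2) is a strong converse: below the size $V_*$, the worst-case coverage tends to zero, even if $B$ and the spectrum are known.
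The value $\sqrt{2\pi e}$ is the limiting size of the direct region.
When $\Psi$ is singular, the Bayes region with known parameters has size zero, so all of $V_*$ is due to the unknown eigenvectors.
We do not know the exact constant for unequal $D_i$.

\medskip
The converse rests on the next lemma.
Write $Y=(y_i)_{i\ne a}$.

\begin{lem}\label{lem:couple}
Assume {\rm(H3)} and $B=0$, and let the eigenvectors of $\Psi$ be Haar distributed.
Let $S=(m-1)^{-1}\sum_{i\ne a}y_iy_i^\top$.
For $0<\delta<1$, choose a continuous $f$ with values in $[0,\kappa]$ and $\|f-\xi\|_{L^2(F)}\le\delta^2$.
Then, for all large $m$, there is a random vector $\theta^*$ such that
$$
\theta^*\mid Y\sim\Nc_k(0,f(S)+\delta I),\qquad E|\theta_a-\theta^*|^2\le K\delta k,
$$
where $K$ depends only on $\kappa$.
\end{lem}

\section{Appendix: proofs}

The letter $K$ denotes a positive constant which may change from line to line.
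It depends only on the quantities allowed in the statement being proved.
Under (H3) it may depend on $\alpha,\kappa,\gamma_0$ and $H$.

\subsection{Proof of Lemma \ref{lem:PR}}

An orthonormal basis of the residual space gives $S=n^{-1}\sum_{l=1}^nz_lz_l^\top$, where $(z_1,\ldots,z_n)$ is centered normal with covariance $I_n\otimes\Psi+\mathcal D$ and $0\le\mathcal D\le I$.
Thus $\tr(MS)=\sum_ja_j\chi_j^2$, with independent $\chi^2_1$ variables, $a_j\ge0$ and
$$
\Big(\sum_ja_j^2\Big)^{1/2}\le n^{-1/2}\|M^{1/2}(\Psi+I)M^{1/2}\|_F\le n^{-1/2}(s+\|M\|_F).
$$
By Laurent and Massart (2000, Lemma 1), such a sum falls more than $2(c\sum_ja_j^2)^{1/2}$ below its mean with probability at most $e^{-c}$.
This proves (1).

Let $u$ be a top unit eigenvector of $M^{1/2}\Psi M^{1/2}$, with eigenvalue $\lambda$.
The vector $(u^\top M^{1/2}z_l)_l$ has covariance at least $\lambda I_n$.
So $u^\top M^{1/2}SM^{1/2}u$ is stochastically at least $\lambda\chi^2_n/n$, and the same inequality gives (2).

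For (3), add independent normal noise with covariance $I-\mathcal D$ to $(z_l)$.
The resulting vectors are independent $\Nc_k(0,\Psi+I)$, and their second-moment matrix $S'$ satisfies $E[S'-\Psi-I\mid(z_l)]=\Pt-\Psi$.
By Jensen's inequality it suffices to treat $S'$.
Koltchinskii and Lounici (2017) show that a normal sample of size $n$ with covariance $\Gamma$ estimates $\Gamma$ with expected operator-norm error at most $K\{(\|\Gamma\|\tr\Gamma/n)^{1/2}+\tr\Gamma/n\}$.
Apply this to $\Gamma=\Sigma_*^{-1/2}(\Psi+I)\Sigma_*^{-1/2}\le I$.
\hfill$\Box$

\subsection{Proof of Proposition \ref{prp:cover}}

Write $\widehat Bx_a=\sum_{i\ne a}b_iy_i$, where $b_i$ is a linear function of $x_i$ and $\sum b_i^2=h$.
Put $\tilde v=v_a-\sum b_iv_i$ and $\bar\ep=\sum b_i\ep_i$.
Then
$$
G^{-1/2}(\widehat\theta_a-\theta_a)=z+G^{1/2}\Ph^{-1}\bar\ep,\qquad z=G^{1/2}(D_a^{-1}\ep_a-\Ph^{-1}\tilde v).
$$
The pair $(\tilde v,\ep_a)$ is uncorrelated with the residuals of all three groups, and hence independent of them.
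Also $\tilde v\sim\Nc_k(0,(1+h)\Psi)$.
Let $s=\tr(M\Psi)$ and $\lambda=\|M^{1/2}\Psi M^{1/2}\|\le s$.
Given the residuals, $z$ is centered normal, and its covariance has trace $\tr(GD_a^{-1})+(1+h)s$ and norm at most $1+(1+h)\lambda$.

A $\Nc(0,\Gamma)$ vector has length at most $\sqrt{\tr\Gamma}+\sqrt{2c\|\Gamma\|}$ with probability at least $1-e^{-c}$.
Apply this to $z$, and to $\bar\ep$, whose covariance is at most $hI$.
Note that $|G^{1/2}\Ph^{-1}\bar\ep|\le\|M\|^{1/2}|\bar\ep|$.
Finally, group 3 is independent of $M$, so Lemma \ref{lem:PR} gives $s\le\hat s$ and $\lambda\le\hat\lambda$ with probability at least $1-2e^{-c}$.
Hence $|G^{-1/2}(\widehat\theta_a-\theta_a)|\le\rho$ with probability at least $1-4e^{-c}=1-\alpha/3$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:upper}}

Honesty follows from Proposition \ref{prp:cover} and Bonferroni's inequality.
Let $L=L(\alpha,\zeta)$ be a large constant.
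If $\tau>1/L$, then $R(\Psi)$ is bounded below and $r(CR_0)\le K$, so we are done.
Suppose that $\tau\le1/L$.
Then $m\ge1/h\ge L$, so in the equal division we may assume $n_l\ge m/7$ and $\nu\le1/2$.
We bound the size of $CR(\Ph_{(1)})$, discarding an event of probability $\zeta/3$ for each group.

\medskip
\emph{Group 1.}
Let $\Sigma_*=\Psi+(1+L\gamma)I$, $\Delta=\Pt_1-\Psi$ and $\eta=\|\Sigma_*^{-1/2}\Delta\Sigma_*^{-1/2}\|$.
Since $\psi/(\psi+\gamma)\le w(\psi)/\gamma$, we have
$$
m^{-1}\tr\{\Sigma_*^{-1}(\Psi+I)\}\le\min\{\gamma,\ 1/L+\tau\}\le\min\{\gamma,2/L\}.
$$
By Lemma \ref{lem:PR}(3) and Markov's inequality, we can fix $L$ so that $\eta\le\min\{1/2,K\sqrt\gamma\}$ with probability at least $1-\zeta/3$.
On this event $\eta(1+L\gamma)\le Kt$ and $\eta^2(1+\gamma)\le K\gamma$, and
\begin{equation}
\tfrac12\Psi-KtI\le\Pt_1\le2\Psi+KtI.
\label{eqn:sand}
\end{equation}
It follows that
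$$
\tr(T\Psi)\le Kk,\qquad\|T\Pt_1\|\le K,\qquad t^2\|T\Sigma_*T\|\le K(1+\gamma).
$$
Let $e_j$ be orthonormal eigenvectors of $\Psi$.
We claim that
\begin{equation}
\sigma:=t^2\tr(T^2\Psi)=\sum_jt^2\psi_j|Te_j|^2\le K\sum_jw(\psi_j).
\label{eqn:leak}
\end{equation}
Each term is at most $\psi_j$, since $\|tT\|\le1$.
Note that $t^2\le2\gamma(1+\gamma)$.
If $\psi_j\le t$, then $\psi_j^2/(1+\psi_j)\le t^2/(1+t)\le2\gamma$, so $\psi_j\le2w(\psi_j)$.
If $\psi_j>t$, the identity $\psi_jTe_j=T\Pt_1e_j-T\Delta e_j$ gives
$$
t^2\psi_j^2|Te_j|^2\le Kt^2+2\eta^2t^2\|T\Sigma_*T\|(\psi_j+1+L\gamma)\le K\gamma(1+\psi_j).
$$
Dividing by $\psi_j$ completes the proof of (\ref{eqn:leak}).

\medskip
\emph{Group 2.}
Condition on group 1 and apply Lemma \ref{lem:PR}(1) to $t^2T^2$, whose Frobenius norm is at most $\sqrt k$.
As $m\ge L$ is large, Chebyshev's inequality gives
$|t^2\tr(T^2\Pt_2)-\sigma|\le\sigma/2+K\sqrt{k/m}$ with probability at least $1-\zeta/3$.
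Therefore $\sigma\le Kk\hat\tau$ and, by (\ref{eqn:leak}), $\hat\tau\le K\tau$.

By (\ref{eqn:sand}), the ordered eigenvalues satisfy $\ell_j\le2\psi_j+Kt$.
In (\ref{eqn:est1}), use the second member of the minimum when $\psi_j\le t$ and the first otherwise.
This shows that the $j$-th eigenvalue of $\Ph_{(1)}$ is at most $K(\psi_j+\tau)$.
Since $g(Kx)\le Kg(x)$ for $K\ge1$,
\begin{equation}
\{\det g(\Ph_{(1)})\}^{1/(2k)}\le KR(\Psi).
\label{eqn:det}
\end{equation}
Considering $\ell_j\le t$ and $\ell_j>t$ separately, we also find $M\le\Ph_{(1)}^{-1}\le4(T+t^2T^2/\hat\tau)$.
Hence $\tr(M\Psi)\le4\tr(T\Psi)+4\sigma/\hat\tau\le Kk$.

\medskip
\emph{Group 3.}
Since $\|M\|\le1/\hat\tau$, we have $h\|M\|\le1$ and $m^{-1/2}\|M\|_F\le k$.
Lemma \ref{lem:PR}(1) now gives $\hat\lambda\le\hat s\le Kk$ with conditional probability at least $1-\zeta/3$.
As $h\le1$ and $\tr(GD_a^{-1})\le k$, we get $\rho^2\le Kk$.
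The result follows from (\ref{eqn:size}) and (\ref{eqn:det}).
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:order}}

Only the lower bound remains.
Data with sampling covariances $D_i$ can be generated from data with sampling covariance $dI$ by adding noise.
Also $w(\psi/d)\ge d\,w(\psi)$, so $R(\Psi/d)\ge\sqrt dR(\Psi)$.
After rescaling, we may thus assume $D_i=I$.
We also take $\Psi$ diagonal.

Let $C$ be honest and satisfy (\ref{eqn:V}).
The event $\Ac=\{\theta_a\in C,\ r(C)\le r_0\}$ has probability at least $\alpha_0=1-2\alpha$ under every $(B,O\Psi O^\top)$.

We shall use the following observation three times.
Let $U$ include $Y$ and the randomization of $C$, let $\Gc$ be an event, and suppose that $\ep_a\sim\Nc_k(0,I)$ is independent of $(U,\theta_a,\Gc)$.
Suppose also that $P(\theta_a\in d\theta,\Gc\mid U)\le\Lambda\phi_A(\theta-\mu)d\theta$, where $\mu$ and the eigenvectors of $A$ may depend on $U$.
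Then
\begin{equation}
P(\Ac\cap\Gc)\le\Lambda r_0^k\{\det(2\pi g(A))\}^{-1/2}.
\label{eqn:vol}
\end{equation}
Indeed, $\phi_A(\theta-\mu)\phi_I(y-\theta)$ equals $\phi_{A+I}(y-\mu)$ times a normal density in $\theta$ with covariance $g(A)$.
Bound the latter by its maximum, and integrate over $\theta\in C$ and then over $y$.

It suffices to prove
\begin{equation}
r_0\ge K^{-1}\{\det g(\Psi+\tau'I)\}^{1/(2k)}
\label{eqn:goal}
\end{equation}
for each of the three terms $\tau'$ of $\tau$, because the largest of them is at least $\tau/3$.

\medskip
\emph{The term $h$.}
Let $B=b\,x_a^\top(\sum_{i\ne a}x_ix_i^\top)^{-1}/h$ with $b\sim\Nc_k(0,hI)$, so that $Bx_a=b$.
Given $(y_i,v_i)_{i\ne a}$, the vector $b$ is normal with covariance $(h/2)I$.
Apply (\ref{eqn:vol}) with $\Lambda=1$ and $A=\Psi+(h/2)I$.

\medskip
\emph{The term $(km)^{-1/2}$.}
Let $B=0$ and $A=\Psi+\alpha_0(km)^{-1/2}I$.
The Kullback-Leibler divergence of the law of the data under $A$ from that under $\Psi$ is at most $\alpha_0^2/4$.
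By Pinsker's inequality, their total variation distance is at most $\alpha_0/2$.
Since $C$ is honest at $A$, we get $P_{0,A}(\Ac)\ge\alpha_0/2$.
Apply (\ref{eqn:vol}) again.

\medskip
\emph{The term $\tau'=k^{-1}\sum_jw(\psi_j)$.}
We may assume $\tau'>0$.
Let $J_1=\{j:\psi_j>\tau'/2\}$, let $J_0$ be its complement, and put $l=|J_0|$.
If $l=0$, then (\ref{eqn:goal}) follows from (\ref{eqn:vol}) with $A=\Psi$.
So let $l\ge1$.
Define $W=\operatorname{diag}(w(\psi_j)/\psi_j)_{j\in J_1}\le I$ and $\varkappa_j=\psi_jg(\psi_j)$.
Then
\begin{equation}
W_{jj}\varkappa_j\le\gamma\quad(j\in J_1),\qquad\varkappa_j\le\gamma\quad(j\in J_0).
\label{eqn:kap}
\end{equation}
The first inequality is $w(\psi)g(\psi)\le\gamma$.
For the second, choose $i$ with $w(\psi_i)\ge\tau'$.
Then $\psi_j\le w(\psi_i)\le\psi_i$, so $\varkappa_j\le w(\psi_i)g(\psi_i)\le\gamma$.

The plan is to move part of the random effect from $J_1$ into $J_0$ by a reflection whose effect on the other areas costs only $O(k)$ in divergence.

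\smallskip
\emph{Step 1: the reflection.}
Let $v=(v_{(1)},v_{(0)})\sim\Nc_k(0,\Psi)$, partitioned according to $J_1,J_0$.
Let $s$ be independent and uniform on $[1/4,1/2]$.
Given $(v,s)$, let $u$ be uniform on the unit vectors of $\mathbb R^l$ with $u^\top v_{(0)}\le0$.
Put $q=v_{(1)}^\top Wv_{(1)}$ and
$$
v'=\big((I-sW)v_{(1)},\ \varrho u\big),\qquad
\varrho^2=|v_{(0)}|^2+v_{(1)}^\top(2sW-s^2W^2)v_{(1)}.
$$
Then $|v'|=|v|$ and $sq\le\varrho^2\le q+|v_{(0)}|^2$.
Also $|v-v'|^2\ge\varrho^2>0$ almost surely.
With $z=(v-v')/|v-v'|$, the reflection $N=I-2zz^\top$ maps $v$ to $v'$.
For $\Sigma=I+\Psi$,
\begin{align*}
\KL\{\Nc(0,N\Sigma N)\,\|\,\Nc(0,\Sigma)\}&=2\{(z^\top\Sigma z)(z^\top\Sigma^{-1}z)-1\}\\
&=\sum_{i,j}z_i^2z_j^2\frac{(\psi_i-\psi_j)^2}{(1+\psi_i)(1+\psi_j)}\le2\sum_jz_j^2\varkappa_j.
\end{align*}
By (\ref{eqn:kap}), the part of the last sum over $J_0$ is at most $\gamma$, and the part over $J_1$ is at most $s^2\gamma q/(sq)\le\gamma/2$.
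The divergence is therefore at most $3\gamma$.

\smallskip
\emph{Step 2: change of measure.}
Let $O$ be an independent Haar orthogonal matrix, and set $\theta_a=Ov'$ and $y_a=\theta_a+\ep_a$.
Given these variables, let the other $y_i$ be independent, with law $\Nc(0,ON\Sigma NO^\top)$ under $P$ and $\Nc(0,O\Sigma O^\top)$ under $Q$.
Step 1 gives $\KL(P\|Q)\le3k$.

The matrix $O'=ON$ is Haar distributed and independent of $v$, and $\theta_a=O'v$.
Under $P$, therefore, $\theta_a$ and the data follow model (\ref{eqn:model}) with $B=0$ and covariance $O'\Psi O'^\top$.
Hence $P(\Ac)\ge\alpha_0$.

We have $k\tau'/2\le Eq\le k\tau'$ and $E|v_{(0)}|^2\le k\tau'/2$.
As $q$ is a weighted sum of $\chi_1^2$ variables, Chernoff's bound gives $P(q\le xEq)\le\sqrt{ex}$.
So, for a constant $K_0=K_0(\alpha)$, the event
$$
\Gc=\{q\ge k\tau'/K_0,\ \ q+|v_{(0)}|^2\le K_0k\tau'\}
$$
has probability at least $1-\alpha_0/2$.
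Every event $\mathcal E$ satisfies $P(\mathcal E)\log\{1/Q(\mathcal E)\}\le\KL(P\|Q)+\log2$.
Consequently
\begin{equation}
Q(\Ac\cap\Gc)\ge e^{-Kk}.
\label{eqn:Q}
\end{equation}

\smallskip
\emph{Step 3: the density of $v'$.}
Condition on $v_{(0)}$, and let $\Psi_{(1)}$ be the block of $\Psi$ on $J_1$.
The density of $(v'_{(1)},s)$ is at most $4\cdot2^k\phi_{\Psi_{(1)}}(v'_{(1)})$.
For fixed $v'_{(1)}$,
$$
\varrho^2=|v_{(0)}|^2+|(I-sW)^{-1}v'_{(1)}|^2-|v'_{(1)}|^2
$$
is increasing in $s$, with derivative $2v_{(1)}^\top W(I-sW)^{-1}v_{(1)}\ge2q$.
Let $a_l\ge l^{-l/2}$ be the surface measure of the unit sphere in $\mathbb R^l$, with $a_1=2$.
The density of $u$ is at most $2/a_l$, and Lebesgue measure on $\mathbb R^l$ is $\frac12\varrho^{l-2}d(\varrho^2)\,du$.
Thus the law of $v'$ restricted to $\Gc$ has density at most
$$
\frac{8\cdot2^k\,\phi_{\Psi_{(1)}}(v'_{(1)})}{a_l\,q\,\varrho^{l-2}}
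\le K^k(\tau')^{-l/2}\phi_{\Psi_{(1)}}(v'_{(1)})\le K^k\phi_{\Psi+\tau'I}(v').
$$
Here we used that $q$ and $\varrho^2$ are within constant factors of $k\tau'$ on $\Gc$, that $\psi_j>\tau'/2$ on $J_1$, and that $\psi_j\le\tau'/2$ on $J_0$.
The last bound is free of $v_{(0)}$, so it holds unconditionally.

Under $Q$, the variables $(v,s,u)$ are independent of $(O,Y)$.
We may therefore apply (\ref{eqn:vol}) under $Q$, with $O$ included in $U$, $\Lambda=K^k$ and $A=O(\Psi+\tau'I)O^\top$.
Together with (\ref{eqn:Q}), this proves (\ref{eqn:goal}).
\hfill$\Box$

\subsection{Proof of Lemma \ref{lem:couple}}

In this proof $\Psi$ is random, with fixed eigenvalues and Haar eigenvectors, and $\Sigma=I+\Psi$.
Put $e_*=\int\psi^2dH-\int\xi^2dF$.
Let $S^{(n)}$ be the second-moment matrix of $n$ conditionally independent $\Nc_k(0,\Sigma)$ vectors, where $k/n\to\gamma_0$.
There is a constant $\Lambda_0$ with $P(\|S^{(n)}\|\le\Lambda_0)\to1$.
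By (\ref{eqn:LP}), every bounded continuous $f_1$ satisfies
\begin{equation}
k^{-1}\|\Psi-f_1(S^{(n)})\|_F^2\to e_*+\|f_1-\xi\|_{L^2(F)}^2
\label{eqn:risk}
\end{equation}
in probability and in mean.

\medskip
\emph{Step 1: the Bayes risk.}
We show that
\begin{equation}
\liminf k^{-1}E\|\Psi-E[\Psi\mid S^{(n)}]\|_F^2\ge e_*.
\label{eqn:mmse}
\end{equation}
The Bayesian reading of the Ledoit-P\'ech\'e formula is familiar (Bun, Bouchaud and Potters, 2017), but we need a proof under (H3) alone.

Work in an eigenbasis of $S^{(n)}$, with eigenvalues $\lambda_j$.
The posterior density relative to the prior is proportional to $\exp\{-n\tr(\Sigma^{-1}S^{(n)})/2\}$.
It is invariant under sign changes of the coordinates, so the posterior mean of $\Psi$ is diagonal, with entries $\mu_j\in[0,\kappa]$.
Under a rotation in the $(i,j)$ plane, $\Sigma_{ij}$ has derivative $\Sigma_{jj}-\Sigma_{ii}$, and the log density has derivative $-n(\lambda_i-\lambda_j)(\Sigma^{-1})_{ij}$.
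Invariance of the prior therefore gives
$$
\mu_j-\mu_i=n(\lambda_i-\lambda_j)E[\Sigma_{ij}(\Sigma^{-1})_{ij}\mid S^{(n)}].
$$
By the Cauchy-Schwarz inequality, $|\mu_i-\mu_j|\le c_{ij}|\lambda_i-\lambda_j|$ with $\sum_{i,j}c_{ij}\le n(1+\kappa)k\le Kk^2$.

Let $\Omega(b)=\sum|\mu_i-\mu_j|$, the sum being over pairs with $|\lambda_i-\lambda_j|\le b$.
Summing a geometric series gives $\sum_{l\ge1}2^l\Omega(2^{-l})\le2\sum c_{ij}$.
Fix $0<\eta<1$ and let $J=\lceil\eta^{-2}\rceil$.
Then some $b\in\{2^{-1},\ldots,2^{-J}\}$ has $\Omega(b)\le K\eta^2k^2b$.
Define
$$
f_1(x)=\frac{\sum_j\mu_jN_j(x)}{\eta kb+\sum_jN_j(x)},\qquad N_j(x)=(1-|x-\lambda_j|/b)_+.
$$
This function takes values in $[0,\kappa]$ and has Lipschitz constant at most $\kappa4^J/\eta$.
Moreover,
$$
\sum_i|f_1(\lambda_i)-\mu_i|\le\frac{\Omega(b)}{\eta kb}+\kappa\eta kb\sum_i\frac1{\sum_jN_j(\lambda_i)}.
$$
The eigenvalues in any interval of length $b/2$ contribute at most $2$ to the last sum over $i$.
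When $\|S^{(n)}\|\le\Lambda_0$, the right side is thus at most $K\eta k$, and so
$\|E[\Psi\mid S^{(n)}]-f_1(S^{(n)})\|_F^2\le K\eta k$.

Although $f_1$ is random, it lies in a fixed compact subset of $C[0,\Lambda_0]$.
By a finite net, (\ref{eqn:risk}) holds uniformly on this subset.
Letting $m\to\infty$ and then $\eta\to0$ proves (\ref{eqn:mmse}).

\medskip
\emph{Step 2: a nearly exact observation of $\theta_a$ does not reduce the risk.}
Let $z=\theta_a+\sqrt\delta Z$ with an independent standard normal $Z$.
Given $(\Psi,Y)$, its law is $Q_\Psi=\Nc_k(0,\Psi+\delta I)$.
Let $T_z=E[\Psi\mid Y,z]$, so that $0\le T_z\le\kappa I$, and put $\mathcal L(z)=\|T_z-\Psi\|_F^2$.

We replace $z$ by a few fictitious areas, using exponential weights (see Catoni, 2007).
Draw $n'=\lceil\sqrt m\rceil$ further $\Nc_k(0,\Sigma)$ vectors, with second-moment matrix $S'$, and set
$$
\widehat{\mathcal L}(z)=\mathcal L(z)-2\tr\{T_z(S'-\Sigma)\}.
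$$
This is a function of $(z,Y,S')$ only, because $\|\Psi\|_F$ is nonrandom.
Let $\beta=\sqrt{n'}$.
For large $m$, the moment generating function of a normal quadratic form gives
$E[e^{\beta(\mathcal L(z)-\widehat{\mathcal L}(z))}\mid\Psi,Y]\le e^{Kk}$ for each fixed $z$.

Let $Q_0=\Nc_k(0,I)$, and let $\widehat Q$ be the probability measure proportional to $e^{-\beta\widehat{\mathcal L}}Q_0$.
It minimizes $\beta\int\widehat{\mathcal L}\,dQ+\KL(Q\|Q_0)$ over $Q$.
The Donsker-Varadhan inequality then yields
$$
\beta\int\mathcal L\,d\widehat Q\le\beta\int\widehat{\mathcal L}\,dQ_\Psi+\KL(Q_\Psi\|Q_0)+\log\int e^{\beta(\mathcal L-\widehat{\mathcal L})}dQ_0.
$$
For fixed $\delta$, the divergence is $O(k)$.
Taking expectations and using convexity,
$$
E\Big\|\int T_z\,d\widehat Q(z)-\Psi\Big\|_F^2\le E\|T_z-\Psi\|_F^2+o(k).
$$
The estimator on the left uses only $m-1+n'$ normal vectors, whose second-moment matrix is sufficient.
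So (\ref{eqn:mmse}) gives $E\|T_z-\Psi\|_F^2\ge k\{e_*-o(1)\}$.
By orthogonality and (\ref{eqn:risk}),
\begin{equation}
E\|T_z-f(S)\|_F^2=E\|\Psi-f(S)\|_F^2-E\|\Psi-T_z\|_F^2\le k\{\delta^4+o(1)\}.
\label{eqn:stein}
\end{equation}

\medskip
\emph{Step 3: normal approximation.}
A matrix function $\Gamma$ is a Stein kernel of a centered vector $X$ if $E[X^\top\nabla\varphi(X)]=E\tr\{\Gamma(X)\nabla^2\varphi(X)\}$ for smooth test functions $\varphi$.
Ledoux, Nourdin and Peccati (2015, Proposition 3.1) show that the squared quadratic Wasserstein distance from $X$ to $\Nc(0,I)$ is then at most $E\|\Gamma(X)-I\|_F^2$.

Gaussian integration by parts given $\Psi$ shows that, conditionally on $Y$, the matrix $T_z+\delta I$ is a Stein kernel of $z$.
Put $A=f(S)+\delta I$, and apply the cited bound to $A^{-1/2}z$.
An optimal coupling given $Y$ provides $\theta^*$ with the required law and
$$
E|z-\theta^*|^2\le(\kappa+1)\delta^{-2}E\|T_z-f(S)\|_F^2.
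$$
The lemma follows from (\ref{eqn:stein}) and $E|z-\theta_a|^2=\delta k$.
\hfill$\Box$

\subsection{Proof of Theorem \ref{thm:const}}

\emph{Part (1).}
We treat $CR(\Ph_{(2)})$; all bounds below are uniform in $B$ and $O$.
Let $a_j$ be the eigenvalues in (\ref{eqn:est2}), and put $\xi_j=u_j^\top\Psi u_j$.
Since $n_2\ge\sqrt m$, we have $E|u_j^\top\Pt_2u_j-\xi_j|\le Km^{-1/4}$.
Hence $k^{-1}\sum_j|a_j-\xi_j|\to0$ in probability, and
$$
\tr G+\tr(M\Psi)=k+\sum_j\frac{\xi_j-a_j}{a_j(1+a_j)}\le k+O_p(km^{-1/8}).
$$
Also $\|M\|\le\min\{m^{1/8},h^{-1/2}\}$ and $\|S_3\|=O_p(\sqrt m)$.
It follows that $\hat\lambda=o_p(k)$ and $h\|M\|\to0$.
Lemma \ref{lem:PR}(1) gives $\hat s\le\tr(M\Psi)+o_p(k)$.
Thus $\rho^2\le k\{1+o_p(1)\}$.

For $\delta>0$, the function $\varphi(x)=\log g(x+\delta)$ is concave and $\delta^{-1}$-Lipschitz on $[0,\infty)$.
Let $\lambda_j$ be the eigenvalues of $S_1=\Pt_1+I$, and let $f$ be continuous with values in $[0,\kappa]$.
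Bounding $\varphi(\xi_j)$ by the tangent at $f(\lambda_j)$ and using (\ref{eqn:LP}), we obtain
$$
\frac1k\sum_j\log g(a_j)\le\frac1k\sum_j\varphi(\xi_j)+o_p(1)\le\int\{\varphi(f)+\varphi'(f)(\xi-f)\}dF+o_p(1).
$$
Let $f\to\xi$ in $L^1(F)$ and then $\delta\downarrow0$.
Monotone convergence and (\ref{eqn:size}) prove part (1).
By Theorem \ref{thm:order}, this also gives $V_*>0$, because $\tau$ is bounded away from zero under (H3).
The inequality $V_*<\sqrt{2\pi e}$ follows from $\xi\le\kappa$.

\medskip
\emph{Part (2).}
We use the setting of Lemma \ref{lem:couple}, with $A=f(S)+\delta I$ and with $\ep_a$ independent of $(Y,\theta_a,\theta^*)$.
The constants $K$ do not depend on $\delta$.
Closeness to $\theta^*$ does not by itself prevent $\theta_a$ from lying in a thin set, so we first show that its conditional law is regular.

The direction $\omega=\theta_a/|\theta_a|$ is uniform on the sphere.
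The conditional density $p(Y\mid\omega)$ is a mixture of normal likelihoods with covariances $\Sigma\ge I$.
By invariance, it can be chosen so that $p(Y\mid O\omega)=p(O^\top Y\mid\omega)$.
If $O$ is the plane rotation taking $\omega$ to $\omega'$, then $O-I$ has trace norm $2|\omega-\omega'|$.
Replacing $Y$ by $O^\top Y$ thus changes each log likelihood by at most $2m\|S\||\omega-\omega'|$.
Hence the density of $\omega$ given $Y$, relative to surface measure, satisfies
\begin{equation}
|\log p(\omega\mid Y)-\log p(\omega'\mid Y)|\le2m\|S\|\,|\omega-\omega'|.
\label{eqn:lip}
\end{equation}
Given $(\Psi,Y,\omega)$, the length $|\theta_a|$ is a multiple of a chi variable with $\operatorname{rank}\Psi$ degrees of freedom.
So $\log|\theta_a|$ has conditional density at most $K\sqrt k$.
Therefore $\theta_a$ has a Lebesgue density $p_Y$ given $Y$, and
$$
p_Y(\theta)\le K\sqrt k\,\tilde p(\theta),\qquad\tilde p(\theta)=|\theta|^{-k}p(\theta/|\theta|\mid Y).
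$$
Let $\mathcal S=\{\theta:\bar\psi k/4\le|\theta|^2\le4\bar\psi k\}$.
Then $\int_{\mathcal S}\tilde p=\log4$.
When $\|S\|\le\Lambda_0$, (\ref{eqn:lip}) shows that $\log\tilde p$ is $K\sqrt k$-Lipschitz on $\mathcal S$.

For small $\delta$, the following hold together with probability at least $1-K\sqrt\delta-o(1)$.

\smallskip
(a) $|\theta_a-\theta^*|\le\delta^{1/4}\sqrt k$, both vectors lie in $\mathcal S$, and $\|S\|\le\Lambda_0$.
This follows from Lemma \ref{lem:couple} and $|\theta_a|^2/k\to\bar\psi$.

(b) $\tilde p(\theta^*)\le k\phi_A(\theta^*)$.
This follows from Markov's inequality and $\int_{\mathcal S}\tilde p=\log4$.

(c) Each of $|A^{-1/2}\theta^*|^2$, $|\ep_a|^2$ and $|(A+I)^{-1/2}(\theta^*+\ep_a)|^2$ is within $\delta k$ of $k$.
These are $\chi^2_k$ variables.

(d) $k^{-1}\log\det g(A)\ge\int\log g(\xi)\,dF-2\delta$.
This follows from (\ref{eqn:LP}), since $\int\varphi(f)\,dF\ge\int\varphi(\xi)\,dF-\delta$.

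\smallskip\noindent
From (a)-(c) we obtain
\begin{align*}
p_Y(\theta_a)&\le e^{K\delta^{1/4}k}\{\det(2\pi eA)\}^{-1/2},\qquad
\phi_I(\ep_a)\le e^{\delta k}(2\pi e)^{-k/2},\\
\phi_{A+I}(y_a)&\ge e^{-K\delta^{1/4}k}\{\det(2\pi e(A+I))\}^{-1/2}.
\end{align*}
Combining these with (d), and putting $V_\delta=V_*e^{-K\delta^{1/4}}$, we get
\begin{equation}
p_Y(\theta_a)\phi_I(y_a-\theta_a)\le V_\delta^{-k}\phi_{A+I}(y_a).
\label{eqn:dens}
\end{equation}
The left side is the joint density of $(\theta_a,y_a)$ given $Y$.
Integrate it over the set where (\ref{eqn:dens}) holds, $\theta_a\in C$ and $r(C)\le r_0$.
This gives
$$
P\{\theta_a\in C,\ r(C)\le r_0\}\le(r_0/V_\delta)^k+K\sqrt\delta+o(1).
$$
If $r_0<V_*$, then $r_0<V_\delta$ for all small $\delta$.
Letting $m\to\infty$ and then $\delta\downarrow0$ proves part (2).

Finally, an honest region satisfying (\ref{eqn:V}) makes the probability in part (2) at least $1-2\alpha$.
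Together with part (1), this gives $V(\Psi)\to V_*$.
\hfill$\Box$

\begin{thebibliography}{99}
\bibitem{} Abadir, K.M., Distaso, W. and \v Zike\v s, F. (2014). Design-free estimation of variance matrices. {\it J. Econometrics}, {\bf 181}.
\bibitem{} Bun, J., Bouchaud, J.-P. and Potters, M. (2017). Cleaning large correlation matrices: tools from random matrix theory. {\it Phys. Rep.}, {\bf 666}.
\bibitem{} Burris, K. and Hoff, P. (2020). Exact adaptive confidence intervals for small areas. {\it J. Surv. Statist. Methodol.}, {\bf 8}.
\bibitem{} Catoni, O. (2007). {\it PAC-Bayesian Supervised Classification}. IMS Lecture Notes, {\bf 56}.
\bibitem{} Diao, L., Smith, D.D., Datta, G.S., Maiti, T. and Opsomer, J.D. (2014). Accurate confidence interval estimation of small area parameters under the Fay-Herriot model. {\it Scand. J. Statist.}, {\bf 41}.
\bibitem{} Fay, R.E. and Herriot, R.A. (1979). Estimates of income for small places: an application of James-Stein procedures to census data. {\it J. Amer. Statist. Assoc.}, {\bf 74}.
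\bibitem{} Ito, T. and Kubokawa, T. (2018). Corrected empirical Bayes confidence region in a multivariate Fay-Herriot model. arXiv:1804.10032.
\bibitem{} Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. {\it Bernoulli}, {\bf 23}.
\bibitem{} Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. {\it Ann. Statist.}, {\bf 44}.
\bibitem{} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. {\it Ann. Statist.}, {\bf 28}.
\bibitem{} Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. {\it Probab. Theory Related Fields}, {\bf 151}. arXiv:0911.3010.
\bibitem{} Ledoux, M., Nourdin, I. and Peccati, G. (2015). Stein's method, logarithmic Sobolev and transport inequalities. {\it Geom. Funct. Anal.}, {\bf 25}.
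\bibitem{} Li, K.-C. (1989). Honest confidence regions for nonparametric regression. {\it Ann. Statist.}, {\bf 17}.
\bibitem{} Morris, C.N. (1983). Parametric empirical Bayes inference: theory and applications. {\it J. Amer. Statist. Assoc.}, {\bf 78}.
\bibitem{} Prasad, N.G.N. and Rao, J.N.K. (1990). The estimation of the mean squared error of small-area estimators. {\it J. Amer. Statist. Assoc.}, {\bf 85}.
\bibitem{} Rei\ss, M. and Wahl, M. (2020). Nonasymptotic upper bounds for the reconstruction error of PCA. {\it Ann. Statist.}, {\bf 48}.
\bibitem{} Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. {\it Ann. Statist.}, {\bf 34}.
\bibitem{} Saegusa, T., Sugasawa, S. and Lahiri, P. (2020). Parametric bootstrap confidence intervals for the multivariate Fay-Herriot model. arXiv:2006.14820.
\bibitem{} Sen, A., Hirose, M.Y. and Lahiri, P. (2025). Reconciliation of Bayes and empirical Bayes interval estimation with application to small area estimation. arXiv:2511.13037.
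\bibitem{} Syring, N., Miguez, F. and Niemi, J. (2022). Valid predictions of random quantities in linear mixed models. arXiv:2202.01848.
\bibitem{} Wahl, M. (2022). Lower bounds for invariant statistical models with applications to principal component analysis. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, {\bf 58}.
\bibitem{} Xie, R. and Johnstone, I.M. (2026). Nonparametric shrinkage estimation of high-dimensional variance component matrices. arXiv:2610.33431.
\bibitem{} Yoshimori, M. and Lahiri, P. (2014). A second-order efficient empirical Bayes confidence interval. {\it Ann. Statist.}, {\bf 42}.
\end{thebibliography}

\end{document}
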